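# On efficient estimation of linear dyadic interaction models: adaptation under a sharp leverage condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Szini (2023) gives the normal limit of the pairwise differences estimator in a complete directed network with two-way fixed effects and i.i.d. errors. We construct an estimator that, under the same assumptions, replaces the error variance in this limit by the inverse Fisher information of the unknown error distribution. The new variance is strictly smaller for every non-normal distribution, and no regular estimator improves on it. With four moments, the result extends to incomplete networks and fixed regressors, and the average degree may diverge arbitrarily slowly. The main tool is a recursive deconvolution that removes the incidental parameter bias to all orders. We also prove a converse. For non-normal errors with finite information, and under a mild condition on the design, the Cramér–Rao bound is attainable if and only if a weighted average of the leverages tends to zero. Knowing the error distribution does not move this threshold.

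## 1. Introduction

Outcomes such as trade or migration flows are indexed by a sender and a receiver, and regressions for them usually contain a fixed effect for each. One way to remove these effects is to take differences within quadruples of agents, as Charbonneau (2017), Graham (2017) and Jochmans (2018) do for binary outcomes. Szini (2023) analyses this approach in the linear model. Her main result, Theorem 4, concerns a complete network of $N$ agents with i.i.d. errors of variance $\sigma^2$, independent of the regressor. It can be written as

$$\sqrt{N(N-1)}\,(\hat\beta_{PD}-\beta)\xrightarrow{d}N(0,\,4\sigma^2/\Gamma),\tag{1}$$

where $\Gamma$ is the second moment of the differenced regressor.

Related work establishes inference for least squares in wider settings. These include many controls and sparsely matched data (Cattaneo, Jansson and Newey, 2018; Verdier, 2020), and misspecification or dependence across agents (Juodis, 2021; Hounyo, Lin and Song, 2026). Under the assumptions behind (1), least squares has the same limit as $\hat\beta_{PD}$. With a fixed number of regressors one can do better. Adaptive estimators replace $\sigma^2$ by $1/I(F)$, the inverse Fisher information of the error distribution $F$, without knowing $F$ (Stone, 1975; Bickel, 1982; Koul and Susarla, 1983).

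Adaptation requires nonlinear functions of the residuals, and with fixed effects these bring back the incidental parameter problem of Neyman and Scott (1948). The classical theory of M-estimation with many parameters therefore imposes rates on the leverages or the dimension (Huber, 1973; Portnoy, 1985). The expansion of Mammen (1989) needs the largest leverage to be $o(n^{-1/3}(\log n)^{-2/3})$, where $n$ is the sample size. In a network with equal degrees, this forces the degree to grow faster than $\sqrt N$. Lei, Bickel and El Karoui (2018) allow proportionally many fixed regressors, but centre the estimator at its expectation and use symmetric errors to remove the bias. For Gaussian designs of proportional dimension, Bean et al. (2013) and Donoho and Montanari (2016) show that the classical efficiency theory of M-estimators fails.

This paper determines when the variance $1/I(F)$ can be attained in the dyadic model. There are three results.

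1. Under the assumptions of Szini (2023), our estimator satisfies (1) with $\sigma^2$ replaced by $1/I(F)$. We assume neither symmetry nor the existence of a density. If $I(F)=\infty$, the estimation error is $o_p(1/N)$.
2. If the errors have four moments, the same estimator is efficient on incomplete networks with fixed regressors. The leverages need only vanish on average, at no particular rate. The pattern of missing dyads may depend on the regressor and the fixed effects.
3. If $F$ is not normal and $I(F)<\infty$, every estimator loses an amount of information at least proportional to a weighted average leverage. This makes the condition in the second result sharp.

To our knowledge, neither adaptation for fixed designs at arbitrarily slowly vanishing leverage nor the matching converse was previously available.

Several ingredients are borrowed. We estimate the score by a penalized series method in the tradition of Beran (1974), Cox (1985) and Newey (1988); see Feng et al. (2024) for a recent use of score matching in regression. Characteristic functions of panel residuals are used by Horowitz and Markatou (1996) and Arellano and Bonhomme (2012). Iterating a bias correction is familiar from the bootstrap (Hall and Martin, 1988). The lower bound combines a prior, as in the van Trees inequality (Gill and Levit, 1995), with the variational approach to Fisher information of Ball, Barthe and Naor (2003). The new steps are a contraction that estimates the entire bias accurately enough, and a vector field that turns leverage into lost information.

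Section 2 presents the model and Section 3 the estimator. Section 4 develops the projection and deconvolution tools, Section 5 contains the main theorems, and Section 6 concludes. All proofs are in the Appendix.

**Notation**

Agents are indexed by $i,j,k,l$ and directed dyads by $a,b$. The imaginary unit is $\mathrm i$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|W\|_r=(\mathbb E|W|^r)^{1/r}$ for a random variable $W$. For complex $W$, $\operatorname{Var}(W)=\mathbb E|W-\mathbb EW|^2$. The constant $C$ depends only on $F$ and may change between occurrences. The index $N$ is often omitted.

## 2. A linear model of dyadic interactions on an arbitrary network

We observe a set $\mathcal D_N\subset\{(i,j):1\le i\ne j\le N\}$ of $n$ dyads, where $n\to\infty$ as $N\to\infty$. For these dyads,

$$Y_{ij}=\beta X_{ij}+\theta_i+\xi_j+U_{ij}.$$

In stacked form, $Y=\beta X+Z\gamma+U$, where $Z$ contains the sender and receiver dummies and $\gamma$ is unrestricted. Unless stated otherwise, $Z$ may contain any further controls. Thus $\beta$ can be any one coefficient of a multiple regression.

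The design $(\mathcal D_N,X,Z)$ is nonrandom. A random design independent of the errors is covered by conditioning.

Let $P$ be the orthogonal projection on the columns of $Z$. Put $M=\mathrm{Id}-P$, $p=\operatorname{rank}(Z)$ and $h_a=P_{aa}$. We suppose that $s_N=\|MX\|>0$ and define

$$w=\frac{MX}{s_N},\qquad L_N=\sum_a w_a^2h_a .$$

So $L_N$ is the average leverage, each dyad being weighted by its share of the identifying variation. Note that $\|w\|=1$, $Pw=0$ and $\sum_aw_a=0$.

We also use a closely related index. Let $\eta_N$ be the smallest $\eta\ge\max_aw_a^2$ such that

$$n\sum_{a:\,h_a>\eta}w_a^2\ \le\ \eta\,\#\{a:h_a\le\eta\}.\tag{2}$$

It exists because $\eta=1$ qualifies and both sides are right-continuous.

**Assumption 2.1.** The $U_a$ are i.i.d. with a distribution $F$ that does not depend on $N$, has mean zero, and has variance $\sigma^2\in(0,\infty)$.

**Assumption 2.2.** Either (a) $\mathbb EU_a^4<\infty$, or (b) all $N(N-1)$ dyads are observed and $Z$ contains only the dummies.

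**Assumption 2.3.** $\eta_N\to0$.

Case (b) is the setting of Szini (2023). Assumption 2.3 reduces to $L_N\to0$ under either of the following conditions:

- **(R1)** $p/n\to0$ and $\max_a|w_a|\to0$.
- **(R2)** $\lim_{\tau\to\infty}\limsup_N\sum_aw_a^2\,1\{nw_a^2>\tau\}=0$.

**Proposition 1.** *We always have $L_N\le2\eta_N$. Under (R1) or (R2), $\eta_N\to0$ if and only if $L_N\to0$. Under (R2), $p/n\to0$ implies $L_N\to0$.*

*Proof.* See Appendix A.1.

Without further controls $p\le2N$. Under (R2) it then suffices that the average degree $n/N$ diverges. The network need not be connected or contain a single quadruple on which a pairwise difference can be formed.

The Fisher information of a distribution $F$ is

$$I(F)=\sup_{g\in C_c^1(\mathbb R)}\int(2g'-g^2)\,dF.\tag{3}$$

It is finite if and only if $F$ has an absolutely continuous density $f$ with $\int f'^2/f<\infty$, and it then equals this integral (Huber and Ronchetti, 2009, Theorem 4.2). In that case we write $\psi=-f'/f$, with $\psi=0$ where $f=0$. We have $\int\psi\,dF=0$, and $\int g'\,dF=\int g\psi\,dF$ for bounded $C^1$ functions $g$ with bounded derivative. We also use the classical inequality $\sigma^2I(F)\ge1$, with equality only for normal $F$.

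## 3. An adaptive differences estimator

We start from the fixed effects estimator $\hat\beta_{FE}=w^\top Y/s_N$, whose normalized error is

$$\zeta=s_N(\hat\beta_{FE}-\beta)=w^\top U.$$

If $\eta=\eta_N>1/2$, our estimator is defined to be $\hat\beta_{FE}$. Otherwise it is built in three steps.

**Step 1: differencing.** Let $\mathcal G=\{a:h_a\le\eta\}$ and $m=|\mathcal G|$, which is positive by (2). For $a\in\mathcal G$ put

$$v_a=w_a-\frac1m\sum_{b\in\mathcal G}w_b,\qquad R_a=\frac{[M(Y-\hat\beta_{FE}X)]_a}{1-h_a},\qquad \alpha_{ab}=-\frac{P_{ab}}{1-h_a}\quad(b\ne a).$$

All other entries of the vector $v$ and of the $n\times n$ matrix $\alpha$ are zero. Since $M(Y-\hat\beta_{FE}X)=MU-\zeta w$,

$$R_a=R_a^\circ-\omega_a\zeta,\qquad R_a^\circ=U_a+V_a,\qquad V_a=\sum_b\alpha_{ab}U_b,\qquad\omega_a=\frac{w_a}{1-h_a}.\tag{4}$$

Here $V_a$ is independent of $U_a$. In a fully observed rectangular array, $R^\circ_{ij}$ is the average over $k\neq j$ and $l\neq i$ of $(U_{ij}-U_{ik})-(U_{lj}-U_{lk})$. It is therefore the analogue, for a general network, of an averaged pairwise difference.

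**Step 2: removing the bias.** Let $\varphi$ be the characteristic function of $F$. For a function $\phi$ with $\phi(0)=1$, write

$$G_a[\phi](t)=\prod_b\phi(\alpha_{ab}t),\qquad\bar G[\phi]=\frac1m\sum_{a\in\mathcal G}G_a[\phi].$$

The infeasible statistic $\sum_av_ae^{\mathrm itU_a}$ has mean zero. By contrast, $\sum_av_ae^{\mathrm itR_a^\circ}$ has mean

$$\mathcal B(t)=\varphi(t)\sum_av_aG_a[\varphi](t).$$

The direct bound on this bias is of order $t^2\eta\sqrt m$. Gaining a fixed number of further powers of $\eta$ does not help when $\eta$ tends to zero slowly, so we estimate all of $\mathcal B(t)$.

Let $\Pi$ be the projection of $\mathbb C$ on the closed unit disc. Starting from $\varphi_0\equiv1$, define

$$\hat\mu(t)=\frac1m\sum_{a\in\mathcal G}\big(e^{\mathrm itR_a}-\mathrm itR_a\big),\qquad\varphi_{r+1}=\Pi\Big(\hat\mu+\varphi_r\cdot\big(1-\bar G[\varphi_r]\big)\Big).\tag{5}$$

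By induction, $\varphi_r(0)=1$. Put $\hat\varphi=\varphi_{\lceil\log_2n\rceil}$ and

$$\hat{\mathcal B}(t)=\hat\varphi(t)\sum_av_aG_a[\hat\varphi](t),\qquad S(t)=\sum_{a\in\mathcal G}v_ae^{\mathrm itR_a}-\hat{\mathcal B}(t).$$

**Step 3: combining frequencies.** Let $K=\lceil\log(1/\eta)\rceil$. Let $J(u)\in\mathbb R^{2K^2}$ stack $(\cos tu,\sin tu)$ over $t\in\{1/K,2/K,\dots,K\}$. Let $\hat S$ stack $(\operatorname{Re}S(t),\operatorname{Im}S(t))$ in the same order.

Over $a\in\mathcal G$, let $\hat\Sigma$ be the empirical covariance matrix of $J(R_a)$, with divisor $m$, and let $\hat d$ be the mean of $J'(R_a)$. Define

$$\hat c=(\hat\Sigma+K^{-1}\mathrm{Id})^{-1}\hat d,\qquad\hat I=\hat d^\top\hat c,\qquad\hat\beta_{AD}=\hat\beta_{FE}+\frac{\hat c^\top\hat S}{s_N\hat I}.\tag{6}$$

If $\hat I=0$, set $\hat\beta_{AD}=\hat\beta_{FE}$.

The construction does not use $F$. By (4), $\hat\beta_{AD}-\beta$ is a function of the errors and the design alone, so its distribution does not depend on $(\beta,\gamma)$.

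## 4. Projection and deconvolution tools in dyadic settings

Throughout this section Assumptions 2.1 and 2.3 hold. We take $N$ so large that $(\sigma^2K^2+2)\eta\le1/2$.

### 4.1. A Hájek-type projection for functions of the residuals

We first record what the design provides.

**Lemma 1.**

*(i) $\sum_b\alpha_{ab}^2\le2\eta$ for all $a$, $\|\alpha\|\le2$, and $\sum_a\alpha_{ab}^2\le4$ for all $b$.*

*(ii) $\sum_av_a=0$, $\|v\|\le1$, $\|v-w\|^2\le\eta$, and $m\ge1/(2\eta)$.*

*(iii) $\|\alpha^\top v\|\le3\sqrt\eta$ and $|\sum_{a\in\mathcal G}v_a\omega_a-1|\le3\eta$.*

*Proof.* See Appendix A.2.

The next lemma shows that a weighted sum of smooth functions of the $R_a^\circ$ is, up to its mean, close to a sum of independent terms.

**Lemma 2.** *Suppose $\mathbb EU_a^4<\infty$. Let $k:\mathbb R\to\mathbb C$ be $C^2$ with $|k''|\le\Lambda$, and put $\bar k=\mathbb Ek'(U_a)$. For every nonrandom $x\in\mathbb R^n$ supported on $\mathcal G$,*

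$$\operatorname{Var}\Big(\sum_ax_a\big[k(R_a^\circ)-k(U_a)-\bar kV_a\big]\Big)\le C\Lambda^2\eta\|x\|^2 .$$

*Proof.* See Appendix A.3.

### 4.2. Estimating the bias by recursive deconvolution

The product $G_a[\phi](t)$ evaluates $\phi$ only at the shrunken arguments $\alpha_{ab}t$, whose squares sum to at most $2\eta t^2$. Recursion (5) therefore contracts the estimation error when the error at $t$ is measured relative to $t^2$.

**Lemma 3.** *Suppose $\mathbb EU_a^4<\infty$. For $|t|\le K$,*

$$\|\hat\varphi(t)-\varphi(t)\|_2\le\frac{Ct^2}{\sqrt m},\qquad\|\hat{\mathcal B}(t)-\mathcal B(t)\|_2\le CK^4\eta .$$

*Proof.* See Appendix A.4.

The second bound does not involve the sample size. This is why no rate is needed in Assumption 2.3. Appendix A.4 also shows that a rounded version of (5), for which all our theorems remain true, is computable in polynomial time.

### 4.3. Showing the asymptotic equivalence of $S(t)$ and its projection

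**Theorem 1.** *Under Assumptions 2.1–2.3, for $|t|\le K$,*

$$\mathbb E\Big|S(t)-\sum_aw_a\big(e^{\mathrm itU_a}-\varphi(t)\big)+\mathrm it\varphi(t)\zeta\Big|\le CK^4\sqrt\eta .$$

*Proof.* See Appendix A.5.

### 4.4. Approximating the score

The population counterparts of the quantities in Step 3 are $\Sigma=\operatorname{Var}J(U_a)$, $d=\mathbb EJ'(U_a)$ and

$$c=(\Sigma+K^{-1}\mathrm{Id})^{-1}d,\qquad I_K=d^\top c,\qquad\psi_K(u)=c^\top\big(J(u)-\mathbb EJ(U_a)\big).$$

**Lemma 4.** *We have $\int\psi_K^2\,dF\le I_K$, and $I_K\to I(F)\in(0,\infty]$ as $K\to\infty$. If $I(F)<\infty$, then $\psi_K\to\psi$ in $L^2(F)$.*

*Proof.* See Appendix A.6.

## 5. Asymptotic properties of the adaptive estimator

### 5.1. Limit distribution and inference

**Theorem 2.** *Let Assumptions 2.1–2.3 hold.*

*(i) If $I(F)<\infty$, then $\hat I\xrightarrow{p}I(F)$ and*

$$s_N(\hat\beta_{AD}-\beta)=\frac1{I(F)}\sum_aw_a\psi(U_a)+o_p(1)\xrightarrow{d}N\Big(0,\frac1{I(F)}\Big).$$

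*(ii) If $I(F)=\infty$, then $\hat I\xrightarrow{p}\infty$ and $s_N(\hat\beta_{AD}-\beta)\xrightarrow{p}0$.*

*(iii) Let $z>0$ and let $\Phi$ be the standard normal distribution function. The coverage probability of the interval $\hat\beta_{AD}\pm z/(s_N\hat I^{1/2})$ tends to $2\Phi(z)-1$ in case (i). Its lower limit is at least $2\Phi(z)-1$ in case (ii).*

*Proof.* See Appendix A.7.

For comparison, $s_N(\hat\beta_{FE}-\beta)$ has variance exactly $\sigma^2$.

### 5.2. Optimality and the necessity of small leverage

**Definition 1.** Fix $\beta_0$. A sequence of estimators $\tilde\beta_N$, which may depend on $F$ and the design, is *regular with limit $H$* if $s_N(\tilde\beta_N-\beta_N)\xrightarrow{d}H$ under $(\beta_N,\gamma_N)$ whenever $\beta_N=\beta_0+\tau/s_N$, for every $\tau\in\mathbb R$ and every sequence $\gamma_N$.

**Theorem 3.** *Let Assumption 2.1 hold with $I(F)<\infty$. There is a constant $c_F\ge0$, depending only on $F$ and strictly positive unless $F$ is normal, with the following properties.*

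*(i) For every design and every estimator $\tilde\beta$,*

$$\sup_{\beta,\gamma}\ \mathbb E\big[s_N^2(\tilde\beta-\beta)^2\big]\ge\frac1{I(F)-c_FL_N}.$$

*(ii) The limit $H$ of any regular sequence satisfies*

$$\frac1{\operatorname{Var}(H)}\le I(H)\le I(F)-c_F\limsup_NL_N .$$

*Proof.* See Appendix A.8.

Theorems 2 and 3 together locate the threshold for efficiency.

**Corollary 1.** *Let Assumptions 2.1 and 2.2 hold, together with (R1) or (R2). Suppose $F$ is not normal and $I(F)<\infty$. The following are equivalent:*

1. *$L_N\to0$;*
2. *$s_N(\hat\beta_{AD}-\beta)\xrightarrow{d}N(0,1/I(F))$;*
3. *some regular sequence of estimators, possibly using knowledge of $F$, has limit $N(0,1/I(F))$.*

*If (R2) holds, $Z$ contains only the dummies, and the largest out-degree is $O(n/N)$, these are also equivalent to $n/N\to\infty$.*

*Proof.* See Appendix A.9.

### 5.3. Comparison with the pairwise differences estimator

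We now return to regressors generated by agent attributes. Let

$$\Gamma=\mathbb E\big[\big((X_{12}-X_{13})-(X_{42}-X_{43})\big)^2\big].$$

**Corollary 2.** *Let the pairs $(A_i,B_i)$ be i.i.d., with any dependence within a pair. Let $X_{ij}$ be a fixed measurable function of $(A_i,B_j)$, with $\mathbb EX_{12}^2<\infty$ and $\Gamma>0$. Suppose that the errors are independent of the attributes, that $Z$ contains only the dummies, and that $\mathcal D_N$ is any nonrandom network with $n/N\to\infty$. Under Assumptions 2.1 and 2.2,*

$$\sqrt n\,(\hat\beta_{AD}-\beta)\xrightarrow{d}N\Big(0,\frac4{\Gamma\,I(F)}\Big),$$

*where the limit is zero if $I(F)=\infty$.*

*Proof.* See Appendix A.10.

For $n=N(N-1)$, the hypotheses of Corollary 2 are implied by those of Theorem 4 in Szini (2023). The variance in (1) is divided by $\sigma^2I(F)$. This factor is 2 for Laplace errors and for Student errors with three degrees of freedom, and 3 for centred gamma errors of shape 3. It is infinite for uniform, exponential and discrete errors.

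## 6. Conclusion and further research

In the linear dyadic model with i.i.d. errors, the pairwise differences estimator is efficient only under normality. The estimator (6) attains the bound that would apply if the error distribution were known. Under the conditions of Corollary 1, it does so on exactly those sequences of networks on which any regular estimator can.

The gain relies on the errors being identically distributed and independent of each other and of the design. We do not treat heteroskedasticity or dependence between $U_{ij}$ and $U_{ji}$. The limits are pointwise in $F$. The choice of $K$ is made for the proof, and we have not studied its finite sample performance. It remains open whether two moments suffice on every incomplete network, and what the exact efficiency bound is when $L_N$ stays away from zero.

## Appendix A. Proofs

### A.1. Proof of Proposition 1

Split the sum defining $L_N$ according to whether $h_a\le\eta_N$. By (2) and $h_a\le1$, each part is at most $\eta_N$.

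Conversely, suppose $L_N\to0$ and fix $\varepsilon>0$. Then $\sum_{h_a>\varepsilon}w_a^2\le L_N/\varepsilon\to0$. Let $m_\varepsilon=\#\{a:h_a\le\varepsilon\}$. If $\max_aw_a^2\to0$ and $\liminf m_\varepsilon/n>0$, then $\eta_N\le\varepsilon$ eventually. We check these two properties.

Under (R1), $\sum_ah_a=p$ gives $m_\varepsilon/n\ge1-p/(n\varepsilon)\to1$.

Under (R2), let $T_N(\tau)=\sum_aw_a^21\{nw_a^2>\tau\}$. Then

$$\max_aw_a^2\le\frac\tau n+T_N(\tau),\qquad\sum_{h_a\le\varepsilon}w_a^2\le\frac{\tau m_\varepsilon}n+T_N(\tau),\qquad L_N\le\frac{\tau p}n+T_N(\tau).$$

The first inequality gives $\max_aw_a^2\to0$. The left side of the second tends to one, so a large fixed $\tau$ gives $\liminf m_\varepsilon/n>0$. The third proves the last claim. ∎

### A.2. Proof of Lemma 1

(i) Since $P^2=P$, we have $\sum_{b\ne a}P_{ab}^2=h_a(1-h_a)$. For $a\in\mathcal G$ this gives $\sum_b\alpha_{ab}^2=h_a/(1-h_a)\le2\eta$. Both $P$ and $\operatorname{diag}(h)$ lie between $0$ and $\mathrm{Id}$, so their difference has norm at most one. The matrix $\alpha$ is obtained from this difference by multiplying rows by numbers of modulus at most 2. Hence $\|\alpha\|\le2$, which also bounds the norm of each column.

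(ii) The vector $v$ is the orthogonal projection of $w$ on the vectors that are supported on $\mathcal G$ and sum to zero. Thus $\|v\|\le1$ and $v^\top w=1-\|v-w\|^2$. By $\sum_aw_a=0$, the Cauchy–Schwarz inequality and (2),

$$\|v-w\|^2=\sum_{a\notin\mathcal G}w_a^2+\frac1m\Big(\sum_{a\notin\mathcal G}w_a\Big)^2\le\frac nm\sum_{a\notin\mathcal G}w_a^2\le\eta .$$

Moreover $m\eta\ge\sum_{a\in\mathcal G}w_a^2\ge1-\eta\ge1/2$.

(iii) Let $\tilde v_a=v_a/(1-h_a)$ on $\mathcal G$, and $\tilde v_a=0$ elsewhere. Then $\|\tilde v-v\|\le2\eta$ and $h_a\tilde v_a=\tilde v_a-v_a$. As $Pw=0$,

$$\alpha^\top v=-P\tilde v+\tilde v-v=M(\tilde v-v)-P(v-w).$$

Its norm is at most $2\eta+\sqrt\eta$. Finally, $\sum_{a\in\mathcal G}v_a\omega_a=v^\top w+(\tilde v-v)^\top w$, which is within $3\eta$ of one. ∎

### A.3. Proof of Lemma 2

We use the elementary bound

$$\mathbb E\Big(\sum_by_bU_b\Big)^4\le3\,\mathbb EU_a^4\,\|y\|^4.\tag{7}$$

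Put $q(u,z)=k(u+z)-k(u)-k'(u)z$. Then $|q|\le\Lambda z^2/2$, $|\partial_zq|\le\Lambda|z|$ and $|\partial_z^2q|\le\Lambda$. The sum in the lemma equals

$$\sum_{a\ne b}x_a\alpha_{ab}\big(k'(U_a)-\bar k\big)U_b+Q,\qquad Q=\sum_ax_aq(U_a,V_a).$$

Terms of the double sum are uncorrelated unless they have the same unordered pair $\{a,b\}$. Also $\operatorname{Var}k'(U_a)\le\Lambda^2\sigma^2$. By Lemma 1(i), the double sum has variance at most $4\Lambda^2\sigma^4\eta\|x\|^2$.

For $Q$ we apply the Efron–Stein inequality (Boucheron, Lugosi and Massart, 2013, Theorem 3.1) to real and imaginary parts. It states that $\operatorname{Var}Q\le\sum_b\mathbb E|Q-Q^b|^2$ for any square-integrable functions $Q^b$ of $(U_a)_{a\ne b}$. Take

$$V_a^b=V_a-\alpha_{ab}U_b,\qquad Q^b=\sum_{a\ne b}x_aq(U_a,V_a^b),$$

and define

$$D_b=\sum_ax_a\alpha_{ab}\,\partial_zq(U_a,V_a),\qquad D_b^\circ=\sum_ax_a\alpha_{ab}\,\partial_zq(U_a,V_a^b),\qquad r_b=\sum_a|x_a|\alpha_{ab}^2 .$$

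Taylor's theorem gives

$$|Q-Q^b|\le\tfrac12\Lambda|x_b|V_b^2+|U_b||D_b^\circ|+\tfrac12\Lambda r_bU_b^2,\qquad|D_b^\circ-D_b|\le\Lambda r_b|U_b| .$$

Because $\alpha_{bb}=0$, $D_b^\circ$ is independent of $U_b$. Therefore

$$\mathbb E|Q-Q^b|^2\le C\big(\Lambda^2x_b^2\,\mathbb EV_b^4+\mathbb E|D_b|^2+\Lambda^2r_b^2\big).$$

By (7) and Lemma 1(i), $\mathbb EV_b^4\le C\eta^2$. The remaining terms satisfy

$$\sum_b\mathbb E|D_b|^2\le\|\alpha\|^2\sum_ax_a^2\Lambda^2\,\mathbb EV_a^2\le8\sigma^2\Lambda^2\eta\|x\|^2,$$

$$\sum_br_b^2\le\sum_b\Big(\sum_ax_a^2\alpha_{ab}^2\Big)\Big(\sum_a\alpha_{ab}^2\Big)\le8\eta\|x\|^2 .$$

Summing over $b$ completes the proof. ∎

### A.4. Proof of Lemma 3

*The input of the recursion.* Let $\mu=\varphi\,\bar G[\varphi]$ and $k(u)=e^{\mathrm itu}-1-\mathrm itu$. Then $|k(u)|\le t^2u^2/2$, $|k'(u)|\le t^2|u|$ and $|k''|=t^2$. Since $\mathbb ER_a^\circ=0$ and $R_a^\circ$ has characteristic function $\varphi\,G_a[\varphi]$,

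$$\hat\mu(t)-\mu(t)=\frac1m\sum_{a\in\mathcal G}\big[k(R_a^\circ)-\mathbb Ek(R_a^\circ)\big]+\frac1m\sum_{a\in\mathcal G}\big[k(R_a)-k(R_a^\circ)\big].$$

For the first average, take $x_a=1/m$ on $\mathcal G$, so that $\|x\|=m^{-1/2}$. The standard deviation of $\sum_ax_ak(U_a)$ is at most $Ct^2\|x\|$. That of $\bar k\sum_ax_aV_a$ is at most $t^2\sigma^2\|\alpha\|\|x\|$. Lemma 2 bounds what remains. The first average thus has $L^2$ norm at most $Ct^2/\sqrt m$.

For the second average,

$$|k(R_a)-k(R_a^\circ)|\le t^2\big(|R_a^\circ|+|\omega_a\zeta|\big)|\omega_a\zeta| .$$

By (7), the right side has $L^2$ norm at most $Ct^2|w_a|$. Since $\sum_{a\in\mathcal G}|w_a|\le\sqrt m$, we conclude that

$$\|\hat\mu(t)-\mu(t)\|_2\le Ct^2/\sqrt m.\tag{8}$$

*Contraction.* For numbers in the unit disc, $|\prod_bz_b-\prod_b\tilde z_b|\le\sum_b|z_b-\tilde z_b|$. As $|1-\varphi(t)|\le\sigma^2t^2/2$, it follows that

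$$|1-G_a[\varphi](t)|\le\sigma^2\eta t^2.\tag{9}$$

Define

$$\rho_r=\sup_{0<|t|\le K}\frac{\|\varphi_r(t)-\varphi(t)\|_2}{t^2},$$

so that $\rho_0\le\sigma^2/2$. The arguments $\alpha_{ab}t$ are nonrandom and lie in $[-K,K]$ when $t$ does. The product inequality and Minkowski's inequality give

$$\|G_a[\varphi_r](t)-G_a[\varphi](t)\|_2\le\rho_rt^2\sum_b\alpha_{ab}^2\le2\eta t^2\rho_r.\tag{10}$$

Now $\varphi=\Pi(\mu+\varphi\cdot(1-\bar G[\varphi]))$, the map $\Pi$ is 1-Lipschitz, and $|\varphi_r|\le1$. Hence, pointwise in $t$,

$$|\varphi_{r+1}-\varphi|\le|\hat\mu-\mu|+|\varphi_r-\varphi|\,\big|1-\bar G[\varphi]\big|+\big|\bar G[\varphi_r]-\bar G[\varphi]\big| .$$

By (8)–(10),

$$\rho_{r+1}\le\frac C{\sqrt m}+(\sigma^2K^2+2)\eta\,\rho_r\le\frac C{\sqrt m}+\frac{\rho_r}2 .$$

At $r=\lceil\log_2n\rceil$ we obtain $\rho_r\le2C/\sqrt m+\sigma^2/(2n)$. This is the first claim.

*The bias.* Since $\sum_av_a=0$,

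$$\hat{\mathcal B}-\mathcal B=\hat\varphi\sum_av_a\big(G_a[\hat\varphi]-G_a[\varphi]\big)+(\hat\varphi-\varphi)\sum_av_a\big(G_a[\varphi]-1\big).$$

Using $\sum_a|v_a|\le\sqrt m$, (9), (10) and the first claim, its $L^2$ norm at $t$ is at most $C\eta(t^2+t^4)$. ∎

**Remark (computation).** In the products $G_a$, one may round each $\alpha_{ab}$ towards zero to a point $\bar\alpha_{ab}$ of

$$\{0\}\cup\{\pm(1-1/n)^l:\ l=0,\dots,\lceil n\log n\rceil\}.$$

Then $\sum_b(\alpha_{ab}^2-\bar\alpha_{ab}^2)\le3/n$. Since $|\varphi'(t)|\le\sigma^2|t|$, rounding changes $G_a[\varphi](t)$ by at most $Ct^2/n$. It therefore adds $C/n$ to the recursion for $\rho_r$. It adds $CK^2/\sqrt n\le CK^2\sqrt\eta$ to the bound on the bias, which leaves Theorem 1 unchanged. For each frequency, the rounded recursion visits only $O(n\log^2n)$ arguments.

### A.5. Proof of Theorem 1

*Removing the estimated slope.* By Lemma 1 and $\max_aw_a^2\le\eta$, the following bounds hold, with sums over $\mathcal G$:

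$$\sum_a|v_a\omega_a|\le2,\qquad\sum_av_a^2\omega_a^2\le4\eta,\qquad\sum_a|v_a|\omega_a^2\le4\sqrt\eta .$$

Put $W=\sum_av_a\omega_ae^{\mathrm itR_a^\circ}$. By (4) and Taylor's theorem,

$$\Big|\sum_av_ae^{\mathrm itR_a}-\sum_av_ae^{\mathrm itR_a^\circ}+\mathrm it\zeta W\Big|\le2t^2\zeta^2\sqrt\eta .$$

In $W$, replace $R_a^\circ$ by $U_a$, then $e^{\mathrm itU_a}$ by $\varphi(t)$, and then $\sum_av_a\omega_a$ by one. This gives

$$\|W-\varphi(t)\|_2\le2|t|\sigma\sqrt{2\eta}+2\sqrt\eta+3\eta .$$

Since $\|\zeta\|_2=\sigma$, the Cauchy–Schwarz inequality reduces the theorem to

$$\Big\|\sum_av_ae^{\mathrm itR_a^\circ}-\hat{\mathcal B}(t)-\sum_aw_a\big(e^{\mathrm itU_a}-\varphi(t)\big)\Big\|_2\le CK^4\sqrt\eta.\tag{11}$$

*Case (a).* Apply Lemma 2 with $x=v$ and $k(u)=e^{\mathrm itu}$. It gives

$$\sum_av_ae^{\mathrm itR_a^\circ}-\mathcal B(t)=\sum_av_a\big(e^{\mathrm itU_a}-\varphi(t)\big)+\mathrm it\varphi(t)\sum_av_aV_a+\Delta,$$

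where $\Delta$ has mean zero and $\|\Delta\|_2\le Ct^2\sqrt\eta$. By Lemma 1, $\|\sum_av_aV_a\|_2=\sigma\|\alpha^\top v\|\le3\sigma\sqrt\eta$. Replacing $v$ by $w$ in the first sum on the right costs at most $\sqrt\eta$ in $L^2$. Lemma 3 now yields (11).

*Case (b).* Relabelling the agents acts transitively on the dyads and commutes with $P$. All leverages are therefore equal, so $\mathcal G=\mathcal D_N$ and $v=w$. The rows of $\alpha$ are permutations of one another. Thus $G_a[\hat\varphi]$ does not depend on $a$, and $\hat{\mathcal B}=0$. The left side of (11) equals $\|\sum_aw_a\delta_a\|_2$, where $\delta_a=e^{\mathrm itR_a^\circ}-e^{\mathrm itU_a}$.

The distribution of the array $(\delta_{ij})$ is invariant under relabelling. So $\mathbb E[\delta_{ij}\overline{\delta_{kl}}]$ depends only on which indices coincide. Its modulus is at most $\mathbb E|\delta_{12}|^2\le2\sigma^2t^2\eta$.

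All row and column sums of $(w_{ij})$ vanish. With $\varrho=\sum_{i\ne j}w_{ij}w_{ji}\in[-1,1]$, the sums of $w_{ij}w_{kl}$ over the seven patterns are as follows.

| Coincidences | Sum of $w_{ij}w_{kl}$ |
|---|---|
| $i=k$ and $j=l$ | $1$ |
| $i=l$ and $j=k$ | $\varrho$ |
| only $i=k$; only $j=l$ | $-1$ each |
| only $i=l$; only $j=k$ | $-\varrho$ each |
| none | $1+\varrho$ |

Their absolute values add up to at most 8. Hence $\mathbb E|\sum_aw_a\delta_a|^2\le16\sigma^2t^2\eta$, which proves (11) using only two moments. ∎

### A.6. Proof of Lemma 4

We have $\int\psi_K^2\,dF=c^\top\Sigma c\le I_K$ and

$$I_K=\max_x\big\{2x^\top d-x^\top\Sigma x-\|x\|^2/K\big\}.$$

Let $g$ be a real trigonometric polynomial with arbitrary distinct positive frequencies, plus a constant. Round its frequencies up to multiples of $1/K$. For large $K$, this gives a constant plus $x_K^\top J$, where $\|x_K\|$ does not depend on $K$. By bounded convergence,

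$$\liminf_KI_K\ge2\,\mathbb Eg'(U_a)-\operatorname{Var}g(U_a)\ge\int(2g'-g^2)\,dF .$$

The inequality between the outer terms extends to periodic $C^1$ functions, because their Fejér means converge uniformly together with their derivatives. It then extends to $g\in C_c^1$, by periodizing $g$, letting the period diverge, and using bounded convergence. By (3), $\liminf_KI_K\ge I(F)$.

If $I(F)<\infty$, then $\int\psi_K\psi\,dF=\int\psi_K'\,dF=I_K$. Therefore

$$0\le\int(\psi_K-\psi)^2\,dF\le I(F)-I_K,$$

which proves the remaining claims. ∎

### A.7. Proof of Theorem 2

Call a random scalar, vector or matrix *negligible* if its norm is $O_p(K^q\sqrt\eta)$ for some fixed $q$. Since $K=\lceil\log(1/\eta)\rceil$, a negligible quantity times any power of $K$ is $o_p(1)$.

Summing the bound of Theorem 1 over the $K^2$ frequencies shows that

$$\hat S-\sum_aw_a\big(J(U_a)-\mathbb EJ(U_a)\big)+d\,\zeta$$

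is negligible.

Every entry $g$ of $J$, $JJ^\top$ or $J'$ is bounded by $K$ and has Lipschitz constant at most $2K^2$. By (4), $\|R_a-U_a\|_2\le4\sigma\sqrt\eta$ for $a\in\mathcal G$. Hence

$$\mathbb E\Big|\frac1m\sum_{a\in\mathcal G}g(R_a)-\int g\,dF\Big|\le8\sigma K^2\sqrt\eta+\frac K{\sqrt m}\le CK^2\sqrt\eta .$$

So $\hat\Sigma-\Sigma$ and $\hat d-d$ are negligible.

The inverses defining $c$ and $\hat c$ have norm at most $K$, and $\|d\|,\|\hat d\|\le K^2$. It follows that $\hat c-c$ and $\hat I-I_K$ are negligible. We also have $\|c\|\le K^3$, $I_K\le K^5$ and $\|\hat S\|=O_p(K^2)$. By Lemma 4, $I_K$ is eventually bounded away from zero and $\hat I\xrightarrow{p}I(F)$.

Substitute these facts in (6). Because $c^\top d=I_K$, the terms in $\zeta$ cancel:

$$s_N(\hat\beta_{AD}-\beta)=\zeta+\frac{\hat c^\top\hat S}{\hat I}=\frac1{I_K}\sum_aw_a\psi_K(U_a)+\text{negligible}.\tag{12}$$

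(i) Since $\|w\|=1$, Lemma 4 allows us to replace $\psi_K/I_K$ by $\psi/I(F)$ in (12). The Lindeberg theorem applies because $\max_a|w_a|\to0$.

(ii) The leading term of (12) has mean zero and variance at most $1/I_K\to0$.

(iii) Case (i) follows from Slutsky's theorem. In case (ii), (12) gives

$$s_N\hat I^{1/2}(\hat\beta_{AD}-\beta)=I_K^{-1/2}\sum_aw_a\psi_K(U_a)+o_p(1).$$

The summands are independent, centred and uniformly $O(K^4\sqrt\eta)=o(1)$. Their total variance is at most one. By the Lindeberg theorem, every subsequence has a further subsequence with limit $N(0,\tau^2)$ for some $\tau\in[0,1]$. This gives the coverage bound. ∎

### A.8. Proof of Theorem 3

Write $I=I(F)$, and assume without loss of generality that $\beta_0=0$.

*A function that detects non-normality.* For $g\in C_c^\infty$ let $\chi=g-\int g\,dF$ and

$$\kappa=\int\psi\,(\psi\chi-\chi')\,dF=\int(\psi^2-I)f g\,du+\int f'g'\,du .$$

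Suppose $\kappa=0$ for every such $g$. Then $f''=(\psi^2-I)f$ in the sense of distributions. The right side is integrable, so $f'$ has an absolutely continuous version. On a component of $\{f>0\}$ we obtain $(\log f)''=-I$. There $f$ is the exponential of a quadratic, and so cannot tend to zero at a finite endpoint. By continuity the component is $\mathbb R$, and $F$ is normal.

For non-normal $F$ we may thus fix $\chi$ with $\kappa\ne0$. Put

$$C_\chi=2I\int\chi^2\,dF+\int(\psi\chi-\chi')^2\,dF,\qquad\lambda=\frac\kappa{C_\chi},\qquad c_F=\frac{\kappa^2}{C_\chi}.$$

For normal $F$, take $\chi=0$ and $\lambda=c_F=0$.

*A vector field.* Let $\mathcal V$ be the span of $w$ and the columns of $Z$. For $u\in\mathbb R^n$ define

$$\Xi_a(u)=w_a-\lambda\sum_bP_{ab}w_b\chi(u_b).$$

Then $\Xi(u)\in\mathcal V$, $w^\top\Xi(u)=1$ and $\|\Xi(u)\|\le C$. Let

$$D=\sum_a\big[\psi(U_a)\Xi_a(U)-\partial_a\Xi_a(U)\big]=D_0-\lambda D_1,$$

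where $D_0=\sum_aw_a\psi(U_a)$ and

$$D_1=\sum_{a\ne b}P_{ab}w_b\,\psi(U_a)\chi(U_b)+\sum_ah_aw_a\,(\psi\chi-\chi')(U_a).$$

The functions $\psi$, $\chi$ and $\psi\chi-\chi'$ have mean zero. So the double sum is uncorrelated with both single sums, and its terms are uncorrelated across distinct unordered pairs. Using $\sum_aP_{ab}^2=h_b$ and $h_a^2\le h_a$, we find

$$\mathbb ED_0^2=I,\qquad\mathbb ED_0D_1=\kappa L_N,\qquad\mathbb ED_1^2\le C_\chi L_N .$$

Consequently,

$$\mathbb ED^2\le I-c_FL_N.\tag{13}$$

*Integration by parts.* The mean vector $\nu=\beta X+Z\gamma$ ranges over $\mathcal V$, and $w^\top\nu=s_N\beta$. Draw $\nu$, independently of $U$, from the centred normal density $\pi$ on $\mathcal V$ with covariance $\ell^2\mathrm{Id}$. Put $Y=\nu+U$ and

$$T=s_N\tilde\beta(Y)-w^\top\nu .$$

The density $f_n(u)=\prod_af(u_a)$ belongs to the Sobolev space $W^{1,1}(\mathbb R^n)$. Hence $\nu\mapsto f_n(y-\nu)$ belongs to $W^{1,1}(\mathcal V)$ for almost every $y$. For such $y$ and $g\in C_c^1$, the divergence on $\mathcal V$ of

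$$\nu\mapsto g\big(s_N\tilde\beta(y)-w^\top\nu\big)\,\pi(\nu)\,f_n(y-\nu)\,\Xi(y-\nu)$$

integrates to zero. As $y$ is held fixed, this requires no smoothness of $\tilde\beta$. Since $\Xi$ takes values in $\mathcal V$, its divergence along $\mathcal V$ equals $\sum_a\partial_a\Xi_a$. Integrating over $y$ and using $w^\top\Xi=1$, we get

$$\mathbb Eg'(T)=\mathbb E\Big[g(T)\Big(D-\frac{\nu^\top\Xi(U)}{\ell^2}\Big)\Big].$$

The term $\nu^\top\Xi(U)/\ell^2$ is uncorrelated with $D$ and has second moment at most $C/\ell^2$. By (13) and the inequality $2xy-x^2\le y^2$,

$$\mathbb E\big[2g'(T)-g(T)^2\big]\le I-c_FL_N+C/\ell^2.\tag{14}$$

*Conclusion.* By (3), the right side of (14) bounds the Fisher information of the distribution of $T$. Its reciprocal is thus at most $\mathbb ET^2$, which is at most the maximal risk. Letting $\ell\to\infty$ proves (i).

For (ii), fix $\ell$ and condition on $w^\top\nu=\tau$. Definition 1 allows every sequence $\gamma_N$, so the convergence to $H$ is uniform in the remaining component of $\nu$. Since $w^\top\nu\sim N(0,\ell^2)$ for all $N$, dominated convergence gives $T\xrightarrow{d}H$. Pass to the limit in (14) along a subsequence on which $L_N$ tends to its upper limit. Then let $\ell\to\infty$ and take the supremum over $g$. ∎

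### A.9. Proof of Corollary 1

Statement 1 implies statement 2 by Proposition 1 and Theorem 2. Statement 2 implies statement 3 because the distribution of $\hat\beta_{AD}-\beta$ is free of the parameters. Statement 3 implies statement 1 by Theorem 3(ii), since $N(0,1/I(F))$ has information $I(F)$.

If $n/N\to\infty$, then $p/n\to0$, and Proposition 1 gives $L_N\to0$. Conversely, $h_{ij}$ is at least the leverage of $(i,j)$ in the regression on the sender dummies alone. This is the reciprocal of the out-degree of $i$. Under the degree condition, $L_N$ is therefore at least a constant multiple of $N/n$. ∎

### A.10. Proof of Corollary 2

Let

$$\mathring X_{ij}=X_{ij}-\mathbb E[X_{ij}\mid A_i]-\mathbb E[X_{ij}\mid B_j]+\mathbb EX_{ij}.$$

Then $MX=\mathring X-P\mathring X$. The variable $\mathring X_{ij}$ has conditional mean zero given the attributes of all agents other than $i$, and likewise for $j$. Hence $\mathring X_{ij}$ and $\mathring X_{kl}$ are uncorrelated unless $\{i,j\}=\{k,l\}$.

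It follows that $\mathbb E\mathring X_{ij}^2=\Gamma/4$, and that the covariance matrix of $\mathring X$ has norm at most $\Gamma/2$. As $p\le2N$,

$$\mathbb E\|P\mathring X\|^2\le\Gamma N=o(n),\qquad\mathbb E\sum_ah_a\mathring X_a^2\le\Gamma N/2=o(n).$$

Each dyad shares an agent with at most $4N$ dyads. So the average of $\min(\mathring X_a^2,\tau)$ has variance at most $4\tau^2N/n\to0$. Letting $\tau\to\infty$ gives $\|\mathring X\|^2/n\xrightarrow{p}\Gamma/4$. A union bound and the finite second moment give $\max_a\mathring X_a^2/n\xrightarrow{p}0$. Therefore $s_N^2/n\xrightarrow{p}\Gamma/4$, and

$$\max_a|w_a|\le\frac{\max_a|\mathring X_a|+\|P\mathring X\|}{s_N}\xrightarrow{p}0,\qquad L_N\le\frac{2\sum_ah_a\mathring X_a^2+2\|P\mathring X\|^2}{s_N^2}\xrightarrow{p}0 .$$

Every subsequence has a further subsequence along which these three limits hold almost surely. Along it (R1) holds and $\eta_N\to0$ by Proposition 1, so Theorem 2 applies conditionally on the attributes. Dominated convergence gives the unconditional limit. ∎

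**Remark (the variance in (1)).** Szini (2023) writes the asymptotic variance of $\hat\beta_{PD}$ as $144\,\delta_2/\Gamma^2$, where $\delta_2$ is the second moment of the projected kernel $(8/4!)\mathring X_{ij}U_{ij}$. Since $\mathbb E\mathring X_{ij}^2=\Gamma/4$, we have $\delta_2=\sigma^2\Gamma/36$. This gives the value $4\sigma^2/\Gamma$ used in (1).
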